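# A SHORT PROOF OF BEST-OF-BOTH-WORLDS REGRET FOR POLICY OPTIMIZATION IN HEAVY-TAILED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper proves best-of-both-worlds (BOBW) regret bounds for policy optimization in tabular Markov decision processes (MDPs) whose losses have only a bounded $\varepsilon$-th moment, $\varepsilon\in(1,2]$. We give a short, self-contained proof for the same algorithm with the same parameters, treating known and unknown transitions together. A backward recursion gives a pointwise bound on the width of the occupancy confidence interval. This yields a second-moment bound that controls both the optimism and the stability cost of the transition bonus. The second-order occupancy expansion, the propagation of comparator-dependent weights, and the separate analysis of confidence failures are no longer needed. We recover every main term with remainders of no larger order. For unknown transitions, one gap-dependent term disappears and the remainder improves.

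## 1 INTRODUCTION

Heavy-tailed losses may have infinite variance, so a learner must limit the influence of large observations (Bubeck et al., 2013). A BOBW learner must also handle stochastic and adversarial losses without being told which it faces (Bubeck & Slivkins, 2012). The two requirements were combined for bandits by Huang et al. (2022) and Zhao et al. (2025), and for MDPs by Chen et al. (2026), who optimize over occupancy measures.

Anonymous (2026), cited below as **[S]**, obtains sharper bounds by policy optimization, building on Luo et al. (2021) and Dann et al. (2023). The same method and guarantees appear under the name HT-PPO in Zhao et al. (2026). The proof in [S] takes more than sixty pages, and its hardest parts concern unknown transitions. We show that most of those parts can be avoided. The algorithm and the guarantees being reproved are due to [S].

**Challenges and Simplifications** Three changes shorten the argument.

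(i) *A pointwise bound on the confidence width.* Each state has its own occupancy-maximizing kernel. To remove this dependence, [S] expands the occupancy difference twice and estimates the resulting six-index sums. We instead run one backward recursion on the error in a hitting probability. In particular, the width at a state of occupancy $\mu$ is at most $\sqrt{\xi_t\mu}+\xi_t$, where the scalars $\xi_t$ have a polylogarithmic expected sum (Lemma C.4).

(ii) *Optimism is a second-order cost.* The transition bonus is computed under an optimistic kernel. In [S], the resulting error is handled by transporting the learner's discrepancy from the comparator through the MDP. But this error is a product of two small quantities: a transition error and the bonus itself. A second-moment bound therefore places it in the remainder, with no reference to the comparator. The same bound pays for the stability cost of the bonus (Lemma B.2).

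(iii) *One episode at a time.* We prove a single inequality for each episode whose confidence set is valid, and sum it up to the first failure. No clipping, stability or bias estimate is needed on invalid confidence sets.

**Main Results and Broader Implications** Theorems 4.1 and 4.3 imply the theorems with the same numbers in [S], including their formal versions. Table 1 compares the proofs. Apart from elementary inequalities, the only outside result we use is the Chernoff–Hoeffding bound. Lemma C.4 does not involve the losses, so it applies to any algorithm using these confidence sets.

Table 1: Comparison of the two proofs.

| Step | Proof in [S] | This proof |
|---|---|---|
| Occupancy error | Double expansion (Lemmas D.11–D.13) | One recursion |
| Estimator bias | Three comparator-dependent terms (Lemmas C.13, C.14) | One such term and a second moment |
| Squared bonus | Separate estimates (Lemmas B.17, C.17) | The same second moment |
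| Confidence failure | Five envelopes (Lemmas C.5, C.10–C.12) | Regret at most $2H$ per episode |
| Self-bounding | Three exponents (Lemma C.7) | Two exponents |

## 2 Preliminaries

The MDP has $S$ states in nonempty layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_H=\{s_H\}$, so $H\le S$. It has $A\ge2$ actions, since the regret is zero when $A=1$. The kernel $P$ moves from each layer to the next, and $h(s)$ is the layer of $s$. Let $\mu^{\widetilde P,\pi}(s)$ and $\mu^{\widetilde P,\pi}(s,a)$ be the visitation probabilities of a policy $\pi$ under a kernel $\widetilde P$. We omit $\widetilde P$ when it equals $P$.

**Learning Protocol** In episode $t\le T$, the history $\mathcal F_{t-1}$ determines the learner's policy $\pi_t$ and the law of a loss table $Y_t$. Given $\mathcal F_{t-1}$, the table is independent of the trajectory $(s_{t,h},a_{t,h})_{h<H}$. The learner sees the trajectory and the losses along it. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$, $\ell_t=\mathbb E_tY_t$ and $\mu_t=\mu^{\pi_t}$.

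**Definition 2.1** (Heavy-tailed Losses)**.** *For known $\varepsilon\in(1,2]$ and $\sigma>0$, we have $\mathbb E_t|Y_t(s,a)|^\varepsilon\le\sigma$ for all $t,s,a$.*

Put $\alpha=1/\varepsilon\in[1/2,1)$ and $L_\sigma=\sigma^{\alpha}$. Let $Q_t^\pi,V_t^\pi$ be the value functions for $\ell_t$, and let $\mathrm{Adv}_t=Q_t^{\pi_t}-V_t^{\pi_t}$. The regret against a deterministic policy $\pi$ is
$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big(V_t^{\pi_t}(s_0)-V_t^\pi(s_0)\big).$$
The expected visit counts are $n_T(s,a)=\mathbb E\sum_t\mu_t(s,a)$.

**Definition 2.2** (Self-bounding Constraint)**.** *There are a deterministic policy $\pi^\star$, gaps $\Delta(s,a)>0$ for $a\ne\pi^\star(s)$ with minimum $\Delta_{\min}$, and $\mathcal C\ge0$ such that*
$$\sum_s\sum_{a\neq\pi^\star(s)}\Delta(s,a)\,n_T(s,a)\le \mathrm{Reg}_T(\pi^\star)+\mathcal C.\tag{1}$$

**Additional Notation** State sums omit $s_H$, where all values and bonuses vanish. For functions $F(s,a)$ and $W(s)$, write
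$$\pi_tF(s)=\sum_a\pi_t(a\mid s)F(s,a),\qquad \widetilde PW(s,a)=\sum_x\widetilde P(x\mid s,a)W(x),$$
where the successor $x$ ranges over the next layer. We also write $\langle\mu,F\rangle=\sum_{s,a}\mu(s,a)F(s,a)$. The symbol $\mathbb 1^U\{x\}$ means $x$ for unknown transitions and $0$ for known ones, and $\lesssim_\varepsilon$ hides factors depending only on $\varepsilon$.

## 3 Algorithm

This section restates Algorithm 1 of [S]. Its policies are unchanged when the losses and $L_\sigma$ are rescaled together. We therefore **take $\sigma=1$** here and in all proofs, and restore $L_\sigma$ in the theorem statements. In particular, $|\ell_t|\le1$. The constants are
$$k=\frac{1-\alpha}{64},\qquad c_\beta=\frac{64}{k},\qquad K_{\rm ht}=2^{14}(1-\alpha)^{1-\varepsilon},\qquad K_{\rm saf}=\frac{c_\beta}{\alpha}+K_{\rm ht}c_\beta^{1-\varepsilon}+1,$$
$$J=eK_{\rm saf}H^2A^{1-\alpha},\qquad \Gamma=\lceil J^\varepsilon\rceil,\qquad \gamma_t=\min\{1,\Gamma/t\},\qquad \iota=\log\big(16HS^2A\max\{2,T\}^{66}\big).$$

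**Transition Confidence Sets** For known transitions, $\mathcal P_t=\{P\}$. Otherwise, let $N_t^+(s,a)$ be the larger of $1$ and the number of visits to $(s,a)$ before episode $t$. Let $\widehat P_t$ be the empirical kernel, taken uniform on unvisited rows. Then $\mathcal P_t$ consists of the layered kernels satisfying, for all $s,a,x$,
$$|\widetilde P-\widehat P_t|(x\mid s,a)\le2\sqrt{\frac{\widehat P_t(x\mid s,a)\,\iota}{N_t^+(s,a)}}+\frac{14\iota}{3N_t^+(s,a)}.\tag{2}$$
In both cases $\mathcal P_t$ is a product over the rows $(s,a)$. Let $\overline\mu_t(s)$ and $\underline\mu_t(s)$ be the maximum and minimum of $\mu^{\widetilde P,\pi_t}(s)$ over $\mathcal P_t$. The inflated occupancy, the width and the relative width are
$$\widetilde\mu_t=\overline\mu_t+\gamma_t\in[\gamma_t,2],\qquad w_t=\widetilde\mu_t-\underline\mu_t,\qquad \theta_t=w_t/\widetilde\mu_t\in[0,1].$$

**Learning-rate Schedule** For $t\ge1$, set
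$$G_t(s)=1+\sum_{i\le t}\widetilde\mu_i(s)^{1-\varepsilon},\qquad \beta_t(s)=c_\beta H\big(J+G_t(s)^\alpha\big).\tag{3}$$
We use the conventions $G_0(s)=1$ and $\beta_0(s)=\beta_1(s)$.

**Advantage Estimator and Clipping Bonus** For $s\in\mathcal S_h$, write $p=\pi_t(\cdot\mid s)$ and
$$\bar p_a=\min\{p_a,1-p_a\},\qquad v_a=p_a^{1-\varepsilon}(1-p_a)^\varepsilon+1-p_a,\qquad \Sigma_t(s)=H^\varepsilon\widetilde\mu_t(s)^{1-\varepsilon}.$$
With $R_{t,h}=\sum_{j=h}^{H-1}Y_t(s_{t,j},a_{t,j})$, define
$$\widetilde Q_t(s,a)=\frac{\mathbb 1\{s_{t,h}=s\}R_{t,h}}{\widetilde\mu_t(s)}\Big(\frac{\mathbb 1\{a_{t,h}=a\}}{p_a}-1\Big),\qquad M_t(s,a)=k\beta_t(s)\bar p_a^{\alpha-1},\tag{4}$$
$$\widehat Q_t=\widetilde Q_t\,\mathbb 1\{|\widetilde Q_t|\le M_t\},\qquad d_t(s,a)=\Sigma_t(s)\,v_a\,M_t(s,a)^{1-\varepsilon}.\tag{5}$$

**Transition Bonus and Dilated Bonus** Let $\phi(p)=(\sum_ap_a^\alpha-1)/\alpha$ be the Tsallis entropy. Working backward through the layers, define
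$$C_t=\max_{\widetilde P\in\mathcal P_t}\widetilde P\pi_tF_t,\qquad F_t(s,a)=4H\theta_t(s)+C_t(s,a),\qquad \nu_t(s)=\frac{\sum_ap_aC_t(s,a)^2}{4\min_aM_t(s,a)},\tag{6}$$
$$b_t(s)=\big(\beta_t(s)-\beta_{t-1}(s)\big)\phi(p)+K_{\rm ht}\Sigma_t(s)\beta_t(s)^{1-\varepsilon}\sum_a\bar p_a^\alpha+\nu_t(s),\tag{7}$$
$$B_t=b_t+\Big(1+\frac1H\Big)\max_{\widetilde P\in\mathcal P_t}\widetilde P\pi_tB_t.\tag{8}$$
The maxima are taken row by row, so kernels $P_t^C,P_t^B\in\mathcal P_t$ attain them.

> **Algorithm 1** ([S]). In each episode $t$:
> 1. Form $\mathcal P_t$. Going forward through the layers, compute $\widetilde\mu_t(s)$ and $\beta_t(s)$ from the policy on earlier layers. Let $\pi_t(\cdot\mid s)$ minimize $\langle q,\sum_{i<t}g_i(s,\cdot)\rangle-\beta_t(s)\phi(q)$ over action distributions $q$.
> 2. Play $\pi_t$ and set $g_t=\widehat Q_t-d_t-B_t-C_t$.

The minimizers are interior because $\phi$ has infinite slope at the boundary. To match the notation of [S], note that its $c_t$ is $2H\theta_t$ and its constant $\beta_0$ is $c_\beta HJ$. Its $\rho(p)=\min\{\|p\|_\infty,1-\|p\|_\infty\}$ equals $\max_a\bar p_a$, and $\min\{p_a,\rho(p)\}=\bar p_a$.

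## 4 Analysis

The data-dependent bound involves
$$\widetilde n_T(s,a)=\mathbb E\sum_t\widetilde\mu_t(s)\pi_t(a\mid s),\qquad \mathsf D_T(\pi)=\mathbb E\sum_{t,s,a}[\mu_t(s,a)-\mu^\pi(s,a)]_+.$$
As in [S], put $\Lambda_T=1+\varepsilon\log(eT)$ and $\mathcal L_T=\iota(2+\log(eT))$. The coefficients and remainders are
$$K_0=\frac{c_\beta}\alpha+2K_{\rm ht}c_\beta^{1-\varepsilon},\qquad \mathsf A_T=eK_0HL_\sigma\Lambda_T^{1-\alpha},$$
$$\mathsf X_T=\mathbb 1^U\{HS^2A\mathcal L_T\},\qquad \Xi_T=\Gamma\log(eT)+8000\,\mathsf X_T,$$
$$\mathsf R=L_\sigma\Big[\frac{c_\beta}{\alpha}H^2A^{1-\alpha}(J+2^\alpha)+16HS\,\Xi_T\Big],\qquad \overline{\mathsf R}=\mathsf R+\mathsf A_T(SA)^{1-\alpha}(S\Xi_T)^\alpha.$$
Both remainders are polylogarithmic in $T$ and independent of the gaps.

**Theorem 4.1** (Data-dependent Bound)**.** *Assume Definition 2.1. For each deterministic $\pi$, the regret of Algorithm 1 obeys*
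$$\mathrm{Reg}_T(\pi)\le\mathsf A_T\sum_s\sum_{a\ne\pi(s)}\widetilde n_T(s,a)^\alpha+528HL_\sigma\sqrt{\mathsf X_T\mathsf D_T(\pi)}+\mathsf R.\tag{9}$$

**Remark 4.2.** For known transitions, (9) implies [S, Theorem B.1] with its explicit constants, because $e<3$, $16<20$, and $1/\alpha\le5^{1-\alpha}$ on $[1/2,1]$. For unknown transitions, it implies [S, Theorem C.1]. The coefficient of $L_\sigma\mathcal L_T$ in the remainder falls from order $H^2S^4A(H^2+A)$ to order $H^2S^3A$.

**Theorem 4.3** (Regret Guarantees)**.** *Assume Definition 2.1. For each deterministic $\pi$, the regret of Algorithm 1 obeys*
$$\mathrm{Reg}_T(\pi)\lesssim_\varepsilon L_\sigma\Big[H^{1+\alpha}(SA)^{1-\alpha}T^\alpha\Lambda_T^{1-\alpha}+\mathbb 1^U\big\{H^2S\sqrt{AT\mathcal L_T}\big\}\Big]+\overline{\mathsf R}.\tag{10}$$
*If Definition 2.2 holds as well, then*
$$\mathrm{Reg}_T(\pi^\star)\lesssim_\varepsilon\mathcal U+\mathcal U^{1-\alpha}\mathcal C^\alpha+\mathcal Z+\sqrt{\mathcal Z\mathcal C}+\overline{\mathsf R},\tag{11}$$
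*where*
$$\mathcal U=(HL_\sigma)^{\frac{\varepsilon}{\varepsilon-1}}\Lambda_T\sum_s\sum_{a\ne\pi^\star(s)}\Delta(s,a)^{-\frac1{\varepsilon-1}},\qquad \mathcal Z=\mathbb 1^U\Big\{\frac{L_\sigma^2H^4S^2A\mathcal L_T}{\Delta_{\min}}\Big\}.$$

These are the guarantees of [S, Theorems B.2 and C.3], and $\overline{\mathsf R}$ is of no larger order than the remainders there. The informal statements in [S] abbreviate $\Lambda_T$ and $\sqrt{\mathcal L_T}$ as $\log T$. Bound (11) omits their additional gap-dependent term $\mathcal V+\mathcal V^{1-\alpha/2}\mathcal C^{\alpha/2}$. This is a minor gain, since applying AM–GM to [S, Theorem C.2] would also remove it.

**Proof of Theorem 4.1.** Fix $\pi$, and define
$$\mathcal R_t(F)=\sum_s\mu^\pi(s)\big(\pi_tF(s)-F(s,\pi(s))\big).$$
This functional is linear and vanishes on functions of the state alone. With $r_t=\mathrm{Adv}_t-\mathbb E_t\widetilde Q_t$, Lemma C.1 gives
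$$V_t^{\pi_t}(s_0)-V_t^\pi(s_0)=\underbrace{\mathcal R_t(\mathbb E_t\widetilde Q_t-B_t-C_t)}_{\mathsf{Loc}_t}+\underbrace{\mathcal R_t(r_t+C_t)}_{\mathsf{Bias}_t}+\underbrace{\mathcal R_t(B_t)}_{\mathsf{Bon}_t}.\tag{12}$$

We measure transition uncertainty by
$$\kappa_t(s,a)=\mathbb 1^U\Big\{\frac{64\iota}{N_t^+(s,a)}\Big\},\qquad \lambda_t=\langle\mu_t,\kappa_t\rangle,\qquad \xi_t=\gamma_t+121HS\lambda_t.$$
Let $\mathcal E_t=\{P\in\mathcal P_t\}$. Let $\tau$ be the largest $t\le T$ such that $\mathcal E_1,\dots,\mathcal E_t$ all hold. Lemma C.3 and $\sum_t\gamma_t\le\Gamma\log(eT)$ give
$$HS\,\mathbb E\sum_t\lambda_t\le64\mathsf X_T,\qquad \mathbb E\Big[\sum_t\xi_t+T-\tau\Big]\le\Xi_T.\tag{13}$$
Appendix B proves the following three inequalities on $\mathcal E_t$.

**Bounding $\mathsf{Loc}_t$** There is a bounded adapted potential $\Phi_t\ge0$, with $\Phi_0\le c_\beta H^2A^{1-\alpha}(J+2^\alpha)/\alpha$, such that
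$$\mathsf{Loc}_t\le\Phi_{t-1}-\mathbb E_t\Phi_t+\sum_s\mu^\pi(s)\Big(b_t(s)+\frac{\pi_tB_t(s)}H\Big).\tag{14}$$

**Bounding $\mathsf{Bias}_t$** With $y_t(s)=\sum_a[\mu_t(s,a)-\mu^\pi(s,a)]_+$,
$$\mathsf{Bias}_t\le66H\sqrt{HS\lambda_t\|y_t\|_1}+15HS\xi_t.\tag{15}$$

**Bounding $\mathsf{Bon}_t$** With $\eta_t(s)=1-G_{t-1}(s)/G_t(s)$,
$$\mathsf{Bon}_t+\sum_s\mu^\pi(s)\Big(b_t(s)+\frac{\pi_tB_t(s)}H\Big)\le eK_0H\sum_s\sum_{a\ne\pi(s)}\big(\widetilde\mu_t(s)\pi_t(a\mid s)\big)^\alpha\eta_t(s)^{1-\alpha}+HS\xi_t.\tag{16}$$

**Putting Everything Together** Add (14)–(16), sum over $t\le\tau$, and take expectations. Since $\{t\le\tau\}\in\mathcal F_{t-1}$, the potential terms sum to $\mathbb E[\Phi_0-\Phi_\tau]\le\Phi_0$. The other terms are nonnegative, so their sums may be extended to $T$.

Each episode after $\tau$ has regret at most $2H$. By (13), these episodes and the $\xi_t$ terms together cost at most $16HS\Xi_T$. By Cauchy–Schwarz and (13), the square roots cost at most $528H\sqrt{\mathsf X_T\mathsf D_T(\pi)}$.

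Finally, $\widetilde\mu_t\ge1/t$ gives $\sum_t\eta_t(s)\le\log G_T(s)\le\log(1+T^\varepsilon)\le\Lambda_T$. Hölder's inequality then gives
$$\mathbb E\sum_t\big(\widetilde\mu_t(s)\pi_t(a\mid s)\big)^\alpha\eta_t(s)^{1-\alpha}\le\widetilde n_T(s,a)^\alpha\Lambda_T^{1-\alpha},$$
which completes the proof of (9). □

## 5 Conclusion

The guarantees of [S] follow from one inequality per episode, valid for both transition settings. The optimism of the transition bonus contributes only to the remainder, so the comparator enters the transition analysis through a single weighted sum of relative widths. We have not improved the leading adversarial terms.

## REFERENCES

Anonymous. Best-of-both-worlds policy optimization for heavy-tailed Markov decision processes. Submission to ICLR 2027, 2026. Cited as [S].

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

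S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11), 2013.

S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

Y. Chen, Y. Liu, J. Huang, Y. Du, and L. Huang. Best-of-both-worlds for heavy-tailed Markov decision processes. arXiv:2602.01295, 2026.

C. Dann, C.-Y. Wei, and J. Zimmert. Best of both worlds policy optimization. *ICML*, 2023.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

J. Huang, Y. Dai, and L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. *ICML*, 2022.

S. Ito, T. Tsuchiya, and J. Honda. Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. *COLT*, 2024.

C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020.

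T. Jin, L. Huang, and H. Luo. The best of both worlds: Stochastic and adversarial episodic MDPs with unknown transition. *NeurIPS*, 2021.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

M. Li and T. Tsuchiya. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362, 2026.

M. Li, T. Tsuchiya, and K. Yamanishi. Policy optimization achieves data-dependent regret bounds in MDPs with unknown transitions. arXiv:2606.31769, 2026.

H. Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*, 2021.

M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

C. Zhao, S. Ito, and S. Li. Heavy-tailed linear bandits: Adversarial robustness, best-of-both-worlds, and beyond. arXiv:2508.13679, 2025.

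C. Zhao, S. Ito, F. Kong, J. Zuo, and V. Y. F. Tan. Best-of-both-worlds proximal policy optimization for heavy-tailed Markov decision processes. arXiv:2612.41849, 2026.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28), 2021.

## A Additional Literature Review

**Best-of-both-worlds Policy Optimization** Our outer decomposition follows [S] and rests on the performance-difference identity (Kakade & Langford, 2002). The cancellation in Section B.4 is due to Luo et al. (2021). Rewriting the bias as a nonnegative Bellman residual follows Dann et al. (2023) and [S]. The squared transition bonus already appears in those works as a stability cost, and Li et al. (2026) use a related bonus. Our change is to use its second moment to control the optimism error as well. Li & Tsuchiya (2026) give a concise analysis of a different algorithm for bounded adversarial losses, which does not cover the theorems considered here.

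**Heavy Tails and Tsallis Entropy** Compensating for clipping with a bonus is due to Zhao et al. (2025). The centered estimator, the removal of the comparator action, and the Hölder step over episodes are from [S]. The potential argument, the shift by the leading action's loss in Lemma C.2, and self-bounding are standard; see Zimmert & Seldin (2021) and Ito et al. (2024).

**Occupancy Comparison** The confidence sets and the double expansion go back to Jin et al. (2020). That expansion also gives the pointwise bound of Jin et al. (2021, Corollary D.3.11) and underlies the weighted bounds of Dann et al. (2023) and [S]. We replace it by applying the $(1+1/H)$ recursion of Azar et al. (2017) to hitting probabilities. Zhang (2026, Lemma 4.2) uses a factor-two comparison of true and estimated occupancies that is similar to the first inequality in (22).

## B Proofs for Known and Unknown Transitions

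Outside Section B.1, the episode is fixed and we usually drop its index.

### B.1 Proof of Theorem 4.3

By (22) and $\widetilde\mu_t\le2$, every history satisfies $\widetilde\mu_t(s)\le2\mu_t(s)+2\xi_t+2\cdot\mathbb 1\{t>\tau\}$. Multiply by $\pi_t(a\mid s)$, sum over $t$, and use (13). This gives $\widetilde n_T\le2n_T+2f$ for some $f\ge0$ with $\sum_{s,a}f(s,a)\le S\Xi_T$. Subadditivity of $x^\alpha$ and Hölder's inequality turn (9) into
$$\mathrm{Reg}_T(\pi)\le2\mathsf A_T\sum_s\sum_{a\ne\pi(s)}n_T(s,a)^\alpha+528H\sqrt{\mathsf X_T\mathsf D_T(\pi)}+2\overline{\mathsf R}.\tag{17}$$

**Adversarial Specialization** Since $\sum_{s,a}n_T(s,a)=HT$, the double sum in (17) is at most $(SA)^{1-\alpha}(HT)^\alpha$. Also $\mathsf D_T(\pi)\le HT$. This proves (10).

**Self-bounding Specialization** Write $\mathrm{Reg}=\mathrm{Reg}_T(\pi^\star)$, and let $\mathsf G$ be the left side of (1). Couple the trajectories of $\pi_t$ and $\pi^\star$ so that they agree until the learner first takes an action $a\ne\pi^\star(s)$. On each layer, their total variation distance is then at most $\sum_s\sum_{a\ne\pi^\star(s)}\mu_t(s,a)$. Hence $\mathsf D_T(\pi^\star)\le H\mathsf G/\Delta_{\min}$.

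Applying Hölder's inequality to $n_T^\alpha=(\Delta n_T)^\alpha\Delta^{-\alpha}$ in (17) now gives
$$\mathrm{Reg}\lesssim_\varepsilon\mathcal U^{1-\alpha}\mathsf G^\alpha+\sqrt{\mathcal Z\mathsf G}+\overline{\mathsf R}.$$
If $\mathrm{Reg}\le\mathcal C$, then $\mathsf G\le2\mathcal C$ and (11) follows. Otherwise $\mathsf G\le2\,\mathrm{Reg}$. Keeping the largest of the three terms and solving for $\mathrm{Reg}$ gives $\mathrm{Reg}\lesssim_\varepsilon\max\{\mathcal U,\mathcal Z,\overline{\mathsf R}\}$. □

### B.2 Bounding $\mathsf{Loc}_t$

Fix a state $s$, let $p=\pi_t(\cdot\mid s)$, and write actions as subscripts.

**Lemma B.1** (Pointwise Bounds)**.** *The following hold on every history.*

(a) $0\le C_a\le F_a\le4H^2\le M_a$ *and* $\nu\le\langle p,F^2\rangle/(256eH^3)\le H$.

(b) $d_a\le M_a$ *and* $3\langle p,d\rangle\le K_{\rm ht}\Sigma\beta^{1-\varepsilon}\sum_a\bar p_a^\alpha$.

(c) $0\le b-\nu\le K_0H\widetilde\mu^{\alpha-1}\eta^{1-\alpha}\sum_{a\ne\pi(s)}p_a^\alpha$.

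(d) $0\le B_a\le M_a/H$. *Consequently,* $|g_a|\le4M_a$.

*Proof.* (a) Each layer adds at most $4H$ to $F$, while $M_a\ge k\beta=64H(J+G^\alpha)\ge64eH^3$.

(b) Since $0\le2-\varepsilon\le1\le\varepsilon$, we have $p_av_a\le2\big(p_a(1-p_a)\big)^{2-\varepsilon}\le2\bar p_a^{2-\varepsilon}$. Also $M_a^{-\varepsilon}=(k\beta)^{-\varepsilon}\bar p_a^{\varepsilon-1}$. Therefore
$$p_ad_a\le2\Sigma(k\beta)^{-\varepsilon}\bar p_aM_a=2\Sigma(k\beta)^{1-\varepsilon}\bar p_a^\alpha.$$
The first claim follows from $\Sigma\le H^\varepsilon G\le(k\beta/64)^\varepsilon$. The second follows from $6k^{1-\varepsilon}\le K_{\rm ht}$.

(c) Put $z=\sum_{a\ne\pi(s)}p_a^\alpha$. Then $\phi(p)\le z/\alpha$ and $\sum_a\bar p_a^\alpha\le(1-p_{\pi(s)})^\alpha+z\le2z$. Moreover,
$$G_t^\alpha-G_{t-1}^\alpha\le(G_t-G_{t-1})G_t^{\alpha-1}=\widetilde\mu^{1-\varepsilon}G_t^{\alpha-1}=\widetilde\mu^{\alpha-1}\eta^{1-\alpha}.$$
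Thus $\beta_t-\beta_{t-1}\le c_\beta H\widetilde\mu^{\alpha-1}\eta^{1-\alpha}$. Since $\beta\ge c_\beta HG_t^\alpha$, we also have $\Sigma\beta^{1-\varepsilon}\le c_\beta^{1-\varepsilon}H\widetilde\mu^{\alpha-1}\eta^{1-\alpha}$. Substitute these bounds into (7).

(d) By (a) and (c), every state has $b\le(K_0+1)HA^{1-\alpha}\gamma_t^{\alpha-1}$. We have $K_0+1\le2K_{\rm saf}$, $1-\alpha\le\alpha$, $\Gamma^\alpha\ge J$ and $G_t\ge t/2$. Unrolling (8) therefore gives
$$B_a\le eH\max_xb(x)\le2J\gamma_t^{-\alpha}\le2\max\{J,t^\alpha\}\le4(J+G_t^\alpha)\le M_a/H.\qquad\square$$

**Proof of (14).** Given the past and a visit to $(s,a')$, the return $R_{t,h(s)}$ has mean $Q_t^{\pi_t}(s,a')$. By Minkowski's inequality, its $\varepsilon$-th absolute moment is at most $H^\varepsilon$. Also, $v_a$ is the $\varepsilon$-th absolute moment of $\mathbb 1\{a'=a\}/p_a-1$ for $a'\sim p$. Since $\mu\le\widetilde\mu$ on $\mathcal E_t$,
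$$\mathbb E_t\widetilde Q_a=\frac{\mu(s)}{\widetilde\mu(s)}\mathrm{Adv}_a,\qquad \mathbb E_t|\widetilde Q_a|^\varepsilon\le\Sigma v_a.\tag{18}$$
Whether or not clipping occurs, $|\widetilde Q_a-\widehat Q_a|+\widehat Q_a^2/M_a\le|\widetilde Q_a|^\varepsilon M_a^{1-\varepsilon}$. So $d_a$ controls both the clipping bias and the second moment:
$$\mathbb E_t|\widetilde Q_a-\widehat Q_a|+\mathbb E_t\widehat Q_a^2/M_a\le d_a.\tag{19}$$

Let $p^\star$ be the point mass at $\pi(s)$, and define
$$\Phi_t(s)=\max_q\Big\{\Big\langle p^\star-q,\sum_{i\le t}g_i\Big\rangle+\beta_t\phi(q)\Big\},\qquad \Phi_t=\sum_s\mu^\pi(s)\Phi_t(s).$$
Taking $q=p^\star$ shows $\Phi_t\ge0$. The bound on $\Phi_0$ follows from $G_1\le2$ and $\phi\le A^{1-\alpha}/\alpha$. For fixed $T$, the potentials are bounded by induction on $t$. Indeed, optimality of $p$ gives $p_a^{\alpha-1}\le A^{1-\alpha}+2\|\sum_{i<t}g_i\|_\infty/\beta_t$, which bounds $M_t$ and hence $g_t$.

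Let $f(q)=\langle p^\star-q,\sum_{i<t}g_i\rangle+\beta_t\phi(q)$, and let $\mathrm{Br}$ be the Bregman divergence of $-\phi$. Since $p$ is the interior maximizer of $f$, we have $f(q)=f(p)-\beta_t\mathrm{Br}(q,p)$. Also $f(p)\le\Phi_{t-1}(s)+(\beta_t-\beta_{t-1})\phi(p)$. Substituting into $\Phi_t(s)=\max_q\{f(q)+\langle p^\star-q,g\rangle\}$ gives
$$\langle p-p^\star,g\rangle\le\Phi_{t-1}(s)-\Phi_t(s)+(\beta_t-\beta_{t-1})\phi(p)+\max_q\big\{\langle p-q,g\rangle-\beta_t\mathrm{Br}(q,p)\big\}.$$
By Lemma C.2, the last maximum is at most
$$\frac14\sum_a\frac{p_a}{M_a}\big(\widehat Q_a^2+d_a^2+B_a^2+C_a^2\big).$$
By (19) and Lemma B.1, its conditional mean is at most $\langle p,d\rangle+\langle p,B\rangle/H+\nu$.

Next, $\mathbb E_t\widetilde Q-B-C=\mathbb E_tg+u$, where $u=\mathbb E_t(\widetilde Q-\widehat Q)+d$. By (19), $0\le u\le2d$, so $\langle p-p^\star,u\rangle\le2\langle p,d\rangle$. Finally, Lemma B.1(b) gives $(\beta_t-\beta_{t-1})\phi(p)+3\langle p,d\rangle+\nu\le b$. Adding these bounds and summing against $\mu^\pi(s)$ proves (14). □

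### B.3 Bounding $\mathsf{Bias}_t$

**Lemma B.2** (Second Moment of the Transition Bonus)**.** *On $\mathcal E_t$, every $\widetilde P\in\mathcal P_t$ satisfies $\langle\mu^{\widetilde P,\pi_t},F^2\rangle\le64H^4S\xi$.*

*Proof.* For $s\in\mathcal S_h$, (6) says that $F(s,a)$ is the mean of $4H\sum_{j=h}^{H-1}\theta(s_j)$ along a trajectory started at $(s,a)$ under $(P^C,\pi_t)$. By Cauchy–Schwarz, $F(s,a)^2$ is at most the mean of $16H^3\sum_{j=h}^{H-1}\theta(s_j)^2$.

The kernel that follows $\widetilde P$ before layer $h$ and $P^C$ from layer $h$ onward belongs to $\mathcal P_t$. Its occupancies are therefore at most $\widetilde\mu$. So layer $h$ contributes at most $16H^3\sum_x\widetilde\mu(x)\theta(x)^2$, which is at most $64H^3S\xi$ by (22). Sum over the $H$ layers. □

**Proof of (15).** By (18), $r=(1-\mu/\widetilde\mu)\mathrm{Adv}$. Thus $\pi_tr=0$, and $|r|\le2H\theta$ on $\mathcal E_t$. Put $W=\pi_tF\in[0,4H^2]$. Since $F-C$ depends only on the state, Lemma C.1 gives
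$$\mathsf{Bias}_t=\mathcal R_t(r+F)=\langle\mu-\mu^\pi,\ r+4H\theta\rangle+\langle\mu-\mu^\pi,\ (P^C-P)W\rangle.$$

In the first term, $0\le r+4H\theta\le6H\theta$. By (23), that term is at most
$$6H\sum_sy(s)\theta(s)\le66H\sqrt{HS\lambda\|y\|_1}+6HS\xi.$$

In the second term, $(P^C-P)W\ge0$ because $P^C$ is a maximizer. We may therefore drop $\mu^\pi$. By (20) and AM–GM, each successor $x$ of $(s,a)$ satisfies
$$(P^C-P)(x\mid s,a)\,W(x)\le\frac{P(x\mid s,a)W(x)^2}{8H^3}+(8H^3+4H^2)\kappa(s,a).$$
Sum against $\mu(s,a)$, use $W^2\le\pi_t(F^2)$, and apply Lemma B.2 with $\widetilde P=P$. The second term is then at most
$$\frac{\langle\mu,F^2\rangle}{8H^3}+12H^3S\lambda\le8HS\xi+H^2\xi\le9HS\xi.\qquad\square$$

### B.4 Bounding $\mathsf{Bon}_t$

**Proof of (16).** Put $W=\pi_tB$. On $\mathcal E_t$, (8) gives $B\ge b+(1+1/H)PW$. By the flow identity in Lemma C.1,
$$\langle\mu^\pi,B\rangle\ge\sum_s\mu^\pi(s)b(s)+\Big(1+\frac1H\Big)\Big(\sum_s\mu^\pi(s)W(s)-W(s_0)\Big).$$
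Since $\mathsf{Bon}_t=\sum_s\mu^\pi(s)W(s)-\langle\mu^\pi,B\rangle$, the left side of (16) is at most $(1+1/H)W(s_0)$. Unrolling (8) under $P^B$ bounds this by $e\sum_s\mu^{P^B,\pi_t}(s)b(s)$.

For the part $b-\nu$, use $\mu^{P^B,\pi_t}\le\widetilde\mu$ and Lemma B.1(c). This gives the double sum in (16). By Lemmas B.1(a) and B.2, the part $\nu$ contributes at most $64H^4S\xi/(256H^3)\le HS\xi$. □

## C Auxiliary Lemmas

### C.1 Performance Difference

**Lemma C.1.** *Every policy $\pi'$ and every state function $W$ with $W(s_H)=0$ satisfy the flow identity*
$$\langle\mu^{\pi'},PW\rangle=\sum_s\mu^{\pi'}(s)W(s)-W(s_0).$$
*Consequently, $\mathcal R_t(F)=\langle\mu_t-\mu^\pi,F-P\pi_tF\rangle$ for every $F$, and $\mathcal R_t(\mathrm{Adv}_t)=V_t^{\pi_t}(s_0)-V_t^\pi(s_0)$.*

*Proof.* Both sides of the flow identity are the expected sum of $W$ over the states visited after $s_0$. Applying it with $W=\pi_tF$ gives $\langle\mu_t,F-PW\rangle=W(s_0)$ and $\langle\mu^\pi,F-PW\rangle=W(s_0)-\mathcal R_t(F)$. Subtract the two. For the last claim, take $F=Q_t^{\pi_t}$, so that $F-PW=\ell_t$. □

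### C.2 Tsallis Stability

**Lemma C.2.** *Let $p$ be an interior distribution, $\beta>0$ and $M_a=k\beta\bar p_a^{\alpha-1}$. If $|g_a|\le4M_a$ for all $a$, then every distribution $q$ satisfies*
$$\langle p-q,g\rangle-\beta\,\mathrm{Br}(q,p)\le\frac1{16}\sum_a\frac{p_ag_a^2}{M_a}.$$

*Proof.* Write $\mathrm{Br}(q,p)=\sum_a\mathrm{br}(q_a,p_a)$, where $\mathrm{br}\ge0$ is the Bregman divergence of $-x^\alpha/\alpha$. Suppose $p_a\le1/2$ and $|u|\le8M_a$. The concave function $\varphi(x)=u(p_a-x)-\beta\,\mathrm{br}(x,p_a)$ has $\varphi(p_a)=0$ and $\varphi'(p_a)=-u$. On $(0,2p_a]$,
$$\varphi''(x)=-\beta(1-\alpha)x^{\alpha-2}\le-16M_a/p_a.$$
Thus $\varphi'(2p_a)<0$, so the maximum of $\varphi$ lies in $[0,2p_a]$, and
$$\max_{x\ge0}\varphi(x)\le\max_z\{uz-8M_az^2/p_a\}=\frac{p_au^2}{32M_a}.$$

If all $p_a\le1/2$, sum this bound with $u=g_a$. Otherwise some $p_j>1/2$, and then $M_j\le M_a$ for every $a$. Subtracting $g_j$ from all coordinates leaves $\langle p-q,g\rangle$ unchanged. Drop the $j$-th divergence and take $u=g_a-g_j$ for $a\ne j$. The resulting bound is
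$$\sum_{a\ne j}\frac{p_a(g_a-g_j)^2}{32M_a}\le\sum_{a\ne j}\frac{p_ag_a^2}{16M_a}+\frac{(1-p_j)g_j^2}{16M_j},$$
and $1-p_j\le p_j$ finishes the proof. □

### C.3 Transition Concentration and Occupancy Comparison

**Lemma C.3** (Confidence Sets)**.** *We have $\mathbb E[T-\tau]\le\mathbb 1^U\{1\}$ and $\mathbb E\sum_t\lambda_t\le\mathbb 1^U\{64SA\mathcal L_T\}$. On $\mathcal E_t$, every $\widetilde P\in\mathcal P_t$ satisfies*
$$|\widetilde P-P|(x\mid s,a)\le2\sqrt{P(x\mid s,a)\kappa_t(s,a)}+\kappa_t(s,a).\tag{20}$$

*Proof.* Only unknown transitions need an argument. We use twice that $|\sqrt q-\sqrt{q'}|\le z$ implies $|q-q'|\le2z\sqrt q+z^2$.

For the mean $\hat p$ of $n$ independent Bernoulli($p$) variables, the Chernoff–Hoeffding bound states that $\Pr(n\,\mathrm{kl}(\hat p,p)>\iota)\le2e^{-\iota}$ (Hoeffding, 1963, Theorem 1, applied to both tails). Here $\mathrm{kl}$ is the binary relative entropy. The inequality $\log x\le2(\sqrt x-1)$ gives $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$.

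Draw the successive transitions from each $(s,a)$ in advance, and take a union bound over $(s,a,x)$ and $n\le T$. With probability at least $1-2S^2ATe^{-\iota}\ge1-1/T$, all these means satisfy $|\sqrt{\hat p}-\sqrt p|\le\sqrt{\iota/n}$. Then $P$ satisfies (2) in every episode, the constraint being vacuous on unvisited rows. Hence $\mathbb E[T-\tau]\le1$.

Next, let $q$ be a coordinate of a kernel in $\mathcal P_t$, let $\hat p$ be the corresponding empirical coordinate, and put $z=\sqrt{\iota/N_t^+(s,a)}$. If $|\sqrt q-\sqrt{\hat p}|>4z$, then
$$|q-\hat p|>4z\max\{\sqrt{\hat p},4z\}\ge2z\sqrt{\hat p}+8z^2,$$
which contradicts (2). On $\mathcal E_t$, we therefore have $|\sqrt{\widetilde P}-\sqrt P|\le8z=\sqrt{\kappa_t}$ coordinatewise. This gives (20).

Finally, $\mathbb E\sum_t\mu_t(s,a)/N_t^+(s,a)$ is the expected sum of $1/N_t^+(s,a)$ over the visits to $(s,a)$. That sum is at most $1+\sum_{1\le n<T}1/n\le2+\log T$. Summing over $(s,a)$ bounds $\mathbb E\sum_t\lambda_t$. □

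**Lemma C.4** (Pointwise Width)**.** *On $\mathcal E_t$, there are numbers $m(s)\in[0,S]$ with $\sum_sm(s)\le HS$ such that*
$$w_t(s)\le11\sqrt{\lambda_t\,m(s)\,\mu_t(s)}+\xi_t.\tag{21}$$
*Consequently, every state satisfies*
$$\widetilde\mu_t(s)\le2\mu_t(s)+2\xi_t,\qquad \widetilde\mu_t(s)\theta_t(s)^2\le4\xi_t,\tag{22}$$
*and every state function $y$ with $0\le y\le\mu_t$ satisfies*
$$\sum_sy(s)\theta_t(s)\le11\sqrt{HS\lambda_t\|y\|_1}+S\xi_t.\tag{23}$$

*Proof.* Drop the index $t$, and fix $s$ and $\widetilde P\in\mathcal P_t$. Let $f(x)$ and $\tilde f(x)$ be the probabilities that $\pi_t$, started at $x$, visits $s$ under $P$ and under $\widetilde P$. Put $m(s)=\sum_xf(x)\le S$, which does not depend on $\widetilde P$. A trajectory from any $x$ visits at most $H$ nonterminal states, so $\sum_sm(s)\le HS$.

The error $\delta=|\tilde f-f|$ lies in $[0,1]$ and vanishes on layer $h(s)$. On earlier layers,
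$$\tilde f-f=\pi_t\widetilde P(\tilde f-f)+\pi_t(\widetilde P-P)f.$$
By (20) and AM–GM, $\widetilde P\le(1+1/H)P+(H+1)\kappa$ coordinatewise. Use this in the first term and (20) in the second:
$$\delta(u)\le\sum_a\pi_t(a\mid u)\Big[\Big(1+\frac1H\Big)P\delta(u,a)+2\sum_x\sqrt{P(x\mid u,a)\kappa(u,a)}\,f(x)+3HS\kappa(u,a)\Big].$$
The coefficients involve only the true kernel. Unrolling from $s_0$ gives
$$\delta(s_0)\le2e\sum_{h<h(s)}\ \sum_{u\in\mathcal S_h,\,a,\,x}\mu(u,a)\sqrt{P(x\mid u,a)\kappa(u,a)}\,f(x)+3eHS\lambda.$$

For each $h<h(s)$, the Markov property gives $\sum_{u\in\mathcal S_h,a,x}\mu(u,a)P(x\mid u,a)f(x)=\mu(s)$. By Cauchy–Schwarz, the inner sum above is therefore at most
$$\sqrt{\mu(s)}\,\Big(\sum_{u\in\mathcal S_h,\,a}\mu(u,a)\kappa(u,a)\Big)^{1/2}\Big(\sum_{x\in\mathcal S_{h+1}}f(x)\Big)^{1/2}.$$
Applying Cauchy–Schwarz once more, over $h$, yields
$$|\mu^{\widetilde P,\pi_t}(s)-\mu(s)|=\delta(s_0)\le2e\sqrt{\lambda\,m(s)\,\mu(s)}+3eHS\lambda.$$
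The width $w(s)$ is at most $\gamma_t$ plus twice this bound, which proves (21).

Since $121\lambda m\le\xi$, (21) implies $w\le\sqrt{\xi\mu}+\xi$. Hence $\widetilde\mu\le\mu+w\le2\mu+2\xi$. If $\mu\ge\xi$, then $\widetilde\mu\theta^2=w^2/\widetilde\mu\le4\xi\mu/\widetilde\mu\le4\xi$. If $\mu<\xi$, then $\widetilde\mu\theta^2\le w\le2\xi$. This proves (22).

Finally, $y\le\mu\le\widetilde\mu$ and (21) give $y\theta\le11\sqrt{\lambda my}+\xi$ at each state. Summing over states and applying Cauchy–Schwarz proves (23). □
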